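# A Short Proof of Oscillation-Free Quantized Average Consensus over Static and Dynamic Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the randomized integer averaging algorithm of Rikos, Hadjicostis and Johansson and give a short proof of its convergence theorem. On a strongly connected digraph, with probability one, the state of every node becomes constant in finite time and equals the floor or the ceiling of the initial average. The idea is to count the piece of mass that a node keeps as one half larger than it is. The update of the algorithm, including its rounding rule, then becomes a sequence of unit transfers, each of which lowers a sum of squares by at least one. Hence all values eventually stop changing, however the messages are routed, and randomness is needed only to identify the final values. The same proof covers dynamic digraphs whose union over each bounded time window is a fixed strongly connected digraph. It also covers digraphs drawn independently from a finite family with strongly connected union. A separate argument gives an explicit bound on the convergence time in all three settings.

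## 1 Introduction

Agents that communicate over digital links and have finite memory can store and exchange only quantized numbers. If they wish to average their initial integer states, the natural goal is for each of them to reach one of the integers adjacent to the average. In applications such as voting and load balancing, an agent should also stay at that integer rather than alternate between the two candidates.

Rikos, Hadjicostis and Johansson [1] proposed an algorithm with both properties for directed networks. Each node cuts its mass into nearly equal integer pieces, keeps a smallest piece, and forwards the others at random. This paper gives a simpler proof that the algorithm converges.

### 1.1 Literature Review

Integer averaging over undirected graphs was studied by Kashyap, Başar and Srikant [2]. They use a quadratic Lyapunov function. It falls when two values move closer but not when they are swapped, so swaps require a separate argument. Moving one unit at a time and measuring progress by a sum of squares is also familiar from load balancing [3]. For digraphs, Cai and Ishii [4] obtain quantized averaging by means of surplus variables.

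The algorithm of [1] descends from the mass splitting algorithm of [5], in which every piece moves. The proof in [5] waits until all pieces are at one node. This cannot happen in [1], where every node retains a piece.

The closest earlier proof is that of [1] itself. It represents the pieces by stationary and mobile tokens and has two phases. In the first, a case analysis of meetings between tokens is used to drive two error sums to zero. In the second, the tokens of each remaining value are counted and two further cases are examined, in order to exclude oscillation. The same token method is used for distributed optimization in [6], and related algorithms for open networks appear in [7].

We take from [1] the token representation and the elementary estimate for the probability of reaching a node, which we prove again. The use of a sum of squares comes from [2, 3]. The ingredient that we have not seen in earlier analyses is the shift of the stationary tokens by one half. With it, the swaps that the algorithm performs also lower the sum of squares.

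### 1.2 Main Contributions

**A.** We prove the main theorem of [1], for static strongly connected digraphs, from a single identity (Theorem 1). There is one potential, and it does not involve the average. There are no phases, no classification of meetings, and no separate treatment of integer averages. We never have to find two tokens that will make progress, or follow their values until they meet.

**B.** The same proof gives the theorem of [1] for dynamic digraphs, under either of its two connectivity assumptions (Theorem 2).

**C.** In the same settings we bound the convergence time explicitly, with linear dependence on the initial error (Theorem 3). This supplement is not used for A or B.

### 1.3 Outline

Sections 2 and 3 fix the notation and the problem. Section 4 recalls the algorithm and contains the whole proof for static digraphs. Section 5 treats dynamic digraphs, Section 6 bounds the convergence time, and Section 7 concludes.

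## 2 Preliminaries

### 2.1 Notation

The network has node set $\mathcal V=\{v_1,\dots,v_n\}$, where $n\ge2$. At time step $k\in\mathbb Z_+=\{0,1,\dots\}$ its links form a digraph $\mathcal G_d[k]$ without self-edges. The network is *static* if $\mathcal G_d[k]=\mathcal G_d$ for all $k$, and *dynamic* otherwise. We write $\mathcal N_j^+[k]$ for the set of out-neighbors of $v_j$ at step $k$, and $\mathcal D^+_{max}$ for the largest out-degree that can occur. The *union* of several digraphs on $\mathcal V$ has the edges of all of them.

### 2.2 Agent Operation

Node $v_j$ holds mass variables $y_j[k]\in\mathbb Z$ and $z_j[k]\in\{1,2,\dots\}$, which are the total value and the number of its pieces. It also holds a state $q_j^s[k]\in\mathbb Z$, which is its estimate of the average.

### 2.3 Transmission Strategy

A piece that $v_j$ *forwards* at step $k$ goes to a uniformly random element of $\mathcal N_j^+[k]\cup\{v_j\}$. Each piece uses a fresh independent choice. Thus each available edge, and also the option of staying at $v_j$, has probability at least $(1+\mathcal D^+_{max})^{-1}$.

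## 3 Problem Formulation

Each node $v_j$ has an initial state $a_j\in\mathbb Z$. The average and the total initial error are

$$
q=\frac1n\sum_{j=1}^n a_j,\qquad
y^{init}=\sum_{j:\,a_j>\lceil q\rceil}(a_j-\lceil q\rceil)+\sum_{j:\,a_j<\lfloor q\rfloor}(\lfloor q\rfloor-a_j).
$$

We say that the network has *converged by step $k_0$* if, for every $v_j\in\mathcal V$,

$$
\big(q_j^s[k]=\lfloor q\rfloor\ \text{ for all }k\ge k_0\big)\quad\text{or}\quad\big(q_j^s[k]=\lceil q\rceil\ \text{ for all }k\ge k_0\big). \tag{1}
$$

The problem is to establish (1) for the algorithm of [1], first over static and then over dynamic digraphs.

## 4 Quantized Averaging over Static Digraphs

We begin by recalling the algorithm.

> **Algorithm 1** ([1]).
>
> **Initialization.** Each node $v_j$ sets $y_j[0]=2a_j$ and $z_j[0]=2$.
>
> **Iteration.** For $k=0,1,2,\dots$, each node $v_j$ does the following.
>
> 1. It writes $y_j[k]=\delta z_j[k]+\rho$ with integers $\delta$ and $0\le\rho<z_j[k]$. If $z_j[k]>1$, it sets $q_j^s[k]=\delta$. Otherwise it leaves its state unchanged.
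> 2. It cuts $y_j[k]$ into $\rho$ pieces of value $\delta+1$ and $z_j[k]-\rho$ pieces of value $\delta$. It keeps one piece of value $\delta$ and forwards the others.
> 3. It sets $y_j[k+1]$ and $z_j[k+1]$ to the total value and the number of the pieces that it has kept or received.

**Remark 1.** Line 1.3c of the pseudocode in [1] adds a unit to an outgoing piece without deducting it from the remaining mass. The verbal description, the example and the conservation law in [1] all make this deduction, and we follow them.

We now describe the algorithm in terms of $2n$ tokens. Node $v_j$ starts with a *stationary* token and a *mobile* token, both of value $a_j$. Let $s_j$ be the current value of the stationary token at $v_j$, and $x_i$ the current value of mobile token $i$. Define the *height* of a token to be

$$
h=x_i\ \text{ for a mobile token},\qquad h=s_j+\tfrac12\ \text{ for a stationary token}.
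$$

A *transfer* is possible between a mobile and a stationary token if they are at the same node and their heights differ by more than $1$. It moves one unit of value from the higher token to the lower one.

At each step of the *token process*, transfers are made, in any fixed order of priority, until none is possible. Then every mobile token is forwarded. Transfers preserve the total value, so the mean of the $2n$ values is always $q$.

**Example 1.** Suppose a node has a stationary token of value $7$ and two mobile tokens of value $2$. One sequence of transfers changes the heights as follows:

$$
(7.5;\,2,2)\to(6.5;\,3,2)\to(5.5;\,3,3)\to(4.5;\,4,3)\to(3.5;\,4,4).
$$

The node keeps $3$ and forwards $4$ and $4$, as Algorithm 1 does when $y_j[k]=11$ and $z_j[k]=3$. The last transfer only swaps the values $4$ and $3$, yet it lowers the sum of the squared heights by $1$.

### 4.1 Convergence of Algorithm 1

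The first lemma is deterministic and needs no connectivity.

**Lemma 1.** *However the mobile tokens move, the following hold.*

*(a) The total number of transfers, over all time steps, is finite.*

*(b) After the transfers of any step, every mobile token $i$ located at $v_j$ satisfies*

$$
s_j\le x_i\le s_j+1. \tag{2}
$$

*(c) The token process carries out Algorithm 1, and $q_j^s[k]$ is the value of $s_j$ after the transfers of step $k$.*

**Proof.** (a) A mobile and a stationary height differ by an element of $\mathbb Z+\frac12$. So in a transfer from height $h$ to height $h'$ we have $h-h'\ge\frac32$, and the sum of the squared heights falls by

$$
h^2+h'^2-(h-1)^2-(h'+1)^2=2(h-h'-1)\ge1.
$$

This sum is nonnegative and does not change when tokens move.

(b) When no transfer is possible, $|x_i-s_j-\frac12|\le1$. For integers this is (2).

(c) Suppose that at step $k$ node $v_j$ holds $z_j[k]$ tokens of total value $y_j[k]$, as it does for $k=0$. By (2), after the transfers we have $y_j[k]=s_jz_j[k]+\rho$, where $\rho<z_j[k]$ counts the mobile tokens at $v_j$ of value $s_j+1$. This is the division in Step 1. Hence $s_j=\delta$ is the piece kept and the mobile tokens are the pieces forwarded, which continues the induction. If $z_j[k]>1$, as at $k=0$, then $q_j^s[k]=\delta=s_j$. If $z_j[k]=1$, then neither $q_j^s$ nor $s_j$ changes. ∎

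Let $\mathcal F_k$ denote the history before the random choices of step $k$. It determines the positions of the tokens at step $k$ and their values after the transfers of that step.

**Lemma 2.** *On a static strongly connected digraph, with probability one, every mobile token visits every node infinitely often.*

**Proof.** Let $B=n-1$ and $p=(1+\mathcal D^+_{max})^{-B}$. From any node, a token can follow a path of at most $B$ edges to $v_j$ and stay there for the rest of the $B$ steps. Therefore, for all $i,j,k$,

$$
\Pr\big(\text{token }i\text{ is at }v_j\text{ at step }k+B\ \big|\ \mathcal F_k\big)\ge p. \tag{3}
$$

So the probability that token $i$ never visits $v_j$ after step $k$ is at most $(1-p)^r$ for every $r$, and is therefore zero. Take the union over the countably many triples $(i,j,k)$. ∎

**Theorem 1** ([1, Theorem 1]). *Let Algorithm 1 run on a static strongly connected digraph, with arbitrary integer initial states. With probability one, the network converges by some finite step. Consequently, for every $0<\varepsilon<1$ there is a deterministic $k_0\in\mathbb Z_+$ such that (1) holds for all nodes with probability at least $(1-\varepsilon)^{y^{init}+n}$.*

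**Proof.** By Lemma 1(a), all token values are constant from some step on. By Lemma 2, with probability one every mobile token visits every node after that step. Hence the final values satisfy (2) for *all* pairs $i,j$. With $L=\min_j s_j$, this gives

$$
L\le s_j\le x_i\le L+1\qquad\text{for all }i,j. \tag{4}
$$

These $2n$ integers have mean $q$, and one of them equals $L$. Thus $L=\lfloor q\rfloor$. If one of them equals $L+1$, then $q>L$ and $L+1=\lceil q\rceil$. By Lemma 1(c), the network has converged.

The events "converged by step $k_0$" increase with $k_0$, and their union has probability one. For large $k_0$ their probability therefore exceeds $(1-\varepsilon)^{y^{init}+n}$, which is less than $1$. ∎

**Remark 2.** The description of the final states in [1] also follows from (4). Write $\sum_j a_j=nL+R$ with $0\le R<n$. Exactly $2R$ tokens end with value $L+1$, and a stationary token can do so only if all $n$ mobile tokens do. So exactly $\max(0,2R-n)$ nodes end in state $L+1$, and the others end in state $L$.

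## 5 Quantized Averaging over Dynamic Digraphs

Algorithm 2 of [1] is Algorithm 1 with pieces forwarded along the edges of the current digraph $\mathcal G_d[k]$. It is analyzed there under $A_1$ together with one of $A_2$ and $\overline{A_2}$, which are as follows.

- **$A_1$.** Every node knows its current out-neighbors.
- **$A_2$.** The sequence of digraphs is fixed. There are an integer $l$ and times $0=t_0<t_1<\cdots$ with $t_{m+1}-t_m<l$ such that the union of the digraphs in each window $t_m\le k<t_{m+1}$ is the same strongly connected digraph $\mathcal G_d$.
- **$\overline{A_2}$.** At each step, $\mathcal G_d[k]$ is drawn, independently of the past, from a fixed distribution on a finite family of digraphs. Every member has probability at least $p_{min}>0$, and the union $\mathcal G_d$ of the family is strongly connected.

### 5.1 Convergence of Algorithm 2

**Theorem 2** ([1, Theorem 2]). *Under $A_1$ and either $A_2$ or $\overline{A_2}$, the conclusions of Theorem 1 hold for Algorithm 2.*

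**Proof.** The topology entered Section 4.1 only through (3). It suffices to verify (3) for some $B$ and some $p>0$. Choose a path in $\mathcal G_d$, of at most $n-1$ edges, from the position of token $i$ to $v_j$.

Under $A_2$, any $nl$ consecutive steps contain $n-1$ complete windows. The token can cross the next edge of the path in each window, at a step when that edge is present, and stay where it is at all other steps. So (3) holds with

$$
B=nl,\qquad p=(1+\mathcal D^+_{max})^{-nl}.
$$

Under $\overline{A_2}$, each prescribed move along the path, and each prescribed stay, has conditional probability at least $p_{min}/(1+\mathcal D^+_{max})$. So (3) holds with

$$
B=n-1,\qquad p=\big(p_{min}/(1+\mathcal D^+_{max})\big)^{n-1}.
$$

This proves the theorem. ∎

## 6 Convergence Time

Both theorems of [1] are now proved. Their statements assert only that $k_0$ exists, but [1] also discusses its size. We therefore add an explicit bound, obtained by replacing the square with a piecewise linear function of the height.

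**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, let $B$ and $p$ be the corresponding constants in (3), and let $0<\eta<1$. With probability at least $1-\eta$, the network has converged by step*

$$
k_0=B\left\lceil\frac2p\Big((4y^{init}+n)\ln2+\ln\frac1\eta\Big)\right\rceil .
$$

**Proof.** Give a token of height $h$ the integer *level* $u=2h-\lceil2q\rceil$. The tokens of one kind, mobile or stationary, have even levels, and those of the other kind have odd levels. The sum of all levels is

$$
4nq+n-2n\lceil2q\rceil\in[-n,n]. \tag{5}
$$

Let $f(u)=\max(|u|-1,0)$, and let $\Phi[k]$ be the sum of $f$ over all tokens after the transfers of step $k$.

If $\Phi[k]=0$, then the even levels are $0$ and the odd levels are $\pm1$. So (2) holds for all pairs and no further transfer occurs. As in the proof of Theorem 1, the network has then converged by step $k$.

*Initial value.* No transfer occurs at step $0$. The tokens at $v_j$ have levels $w$ and $w+1$, where $w=2a_j-\lceil2q\rceil$. If $a_j\in\{\lfloor q\rfloor,\lceil q\rceil\}$, then $-2\le w\le1$ and $f(w)+f(w+1)\le1$. Changing $a_j$ by one in the formula for $w$ changes this sum by at most $4$. Hence $\Phi[0]\le4y^{init}+n$.

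*Effect of a transfer.* A transfer replaces levels $u\ge u'+3$ by $u-2$ and $u'+2$. It lowers $\Phi$ by $g(u-1)-g(u'+1)$, where

$$
g(t)=f(t+1)-f(t-1)=\max(-2,\min(2,t))\qquad(t\in\mathbb Z).
$$

Since $u-1>u'+1$, this amount is nonnegative, and it is zero only if $u'\ge1$ or $u\le-1$. In the first case both levels are positive before the transfer and at least $2$ after it. In the second case both are negative before it and at most $-2$ after it.

Call a mobile and a stationary token *separated* if one has level $\ge2$ and the other has level $\le0$, or if one has level $\le-2$ and the other has level $\ge0$. By the preceding paragraph, a separated pair stays separated as long as $\Phi$ does not fall.

*Existence of a separated pair.* Suppose that $\Phi>0$ and that no pair is separated. By symmetry of signs, assume that some token has level at least $2$. Then all tokens of the other kind have level at least $1$. Hence all tokens of its own kind have level at least $-1$. For the kind with even levels, the bound improves by one. The $2n$ lower bounds now add up to $n$, and the chosen token exceeds its bound. This contradicts (5).

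*Probability estimate.* Suppose $\Phi[k]>0$ and choose a separated pair. By (3), with conditional probability at least $p$ its two tokens are at the same node at step $k+B$. After the transfers of that step their levels differ by $1$, so they are no longer separated, and $\Phi[k+B]\le\Phi[k]-1$.

Thus $W_r=2^{\Phi[rB]}-1$ never increases, and $W_{r+1}\le W_r/2$ with conditional probability at least $p$. It follows that $\mathbb E W_{r+1}\le(1-p/2)\,\mathbb E W_r$, and so

$$
\Pr(\Phi[rB]>0)\le\mathbb E W_r\le2^{\,4y^{init}+n}e^{-pr/2}.
$$

For $r=k_0/B$ the right side is at most $\eta$. ∎

**Remark 3.** Consider a static digraph, and let $N=y^{init}+n$ and $\eta\le\frac12$. The number of steps given in the remark after Theorem 1 of [1], for success probability $1-\eta$, is of order $(B/p)\,N\ln(N/\eta)$. Theorem 3 gives order $(B/p)\,(N+\ln(1/\eta))$, with the same $B$ and $p$. This compares orders of growth only. We do not claim that our bound is numerically smaller for every choice of the parameters.

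## 7 Conclusions

Keeping a smallest piece is ordinary load balancing once the kept piece is raised by one half. As a result, the states in the algorithm of [1] stop changing in every execution and on every sequence of digraphs. Connectivity and random forwarding serve only to bring every mobile token to every node, which forces the final states to be the floor or the ceiling of the average. The proof therefore applies to any other forwarding rule under which every mobile token visits every node infinitely often.
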